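# Sharp Worst-Case Error of Diffusion Gradient Descent for Smooth Tasks With a Strongly Convex Sum

Claude

*Autonomous unpublished manuscript*

***Abstract*—Diffusion gradient descent (DGD) is a model of knowledge transfer in evolutionary multitasking. Consider $\ell$-smooth, possibly non-convex tasks that attain their minima and have a $\mu$-strongly convex average, where $\kappa=\ell/\mu\ge3$. Liu *et al.* showed that, for sufficiently small steps, the squared distance of DGD from the individual optima is asymptotically at most about $5000\kappa^2$ times the squared spread of these optima. This paper determines the best possible factor. The mixing matrices may be non-symmetric and time-varying, provided that they are doubly stochastic with second singular value at most $\lambda<1$. Among step sizes $\eta\le1/\ell$, the worst-case factor is finite if and only if $\eta\ell\lambda(\sqrt{\kappa+1}-1)<1-\lambda$. In this range we compute it exactly for the long-run average error, and also for the limiting error when the matrix is fixed, symmetric and positive semidefinite. It tends to $\kappa$ as $\eta\to0$. For general matrices, the iterates approach at a geometric rate an error level within a factor $(\kappa+1)/(\kappa-1)$ of the best possible one. For the objective error, the factor tends to $\ell/2$ as $\eta\to0$, independently of $\kappa$. The lower bounds use one-dimensional tasks, with the number of tasks unrestricted.**

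***Index Terms*—Evolutionary multitasking, diffusion gradient descent, non-convex optimization, worst-case analysis.**

## I. INTRODUCTION

Evolutionary multitasking treats several optimization tasks together, so that progress on one can benefit the others [1]. Gradient methods offer a tractable model of this transfer. Bai *et al.* [2] analyzed such a model for convex tasks. Liu *et al.* [3] used diffusion gradient descent (DGD) [4] and required strong convexity only of the sum of the tasks. Their main theorem states that each task approaches its own global optimum, up to an error proportional to the spread of the optima. The factor in that theorem is quadratic in the condition number $\kappa$, and the statement does not specify the admissible step size.

Related results from decentralized optimization are collected in Table I. Yuan *et al.* [5] treated convex tasks. For strongly convex tasks with optima in the unit ball, Hendrickx and Rabbat [6] placed the minimizers of the sum and of its penalized version within radius $1+\sqrt\kappa$. Zamani *et al.* [7] sharpened the bound for the sum. Recent analyses of the bias [8], [9] also concern strongly convex tasks.

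For non-convex tasks with a strongly convex sum, Choi and Kim [10] analyzed the consensus form of the method with steps of order $(1-\lambda)/(\kappa\ell)$. Choi [11] allowed larger steps when a penalized objective is strongly convex. Koloskova *et al.* [12] proved stationarity bounds involving the square root of a gradient heterogeneity parameter. That parameter can be taken equal to $\kappa$ in our setting, so their work already points to steps of order $(1-\lambda)/(\sqrt\kappa\,\ell)$. These results give neither the exact error factor nor the exact step size at which the guarantee of [3] fails.

TABLE I: Closest earlier results

| Reference | Tasks | Guarantee |
|---|---|---|
| [3] | Strongly convex sum | Error factor $O(\kappa^2)$ for small steps |
| [6], [7] | Each strongly convex | Minimizer within $O(\sqrt\kappa)$ of the optima |
| [10] | Strongly convex sum | Neighborhood of the minimizer of the sum |
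| [12] | Non-convex, controlled heterogeneity | Stationarity, with unspecified constants |

In this study, we determine both quantities for $\kappa\ge3$ and steps $\eta\le1/\ell$. Worst cases are taken over all numbers of tasks and all doubly stochastic matrices with second singular value at most $\lambda$. The contributions are as follows:

- We find the exact worst-case factor for the long-run average squared distance to the individual optima. We also prove a geometric bound for every iterate with nearly the same factor. The Hessian Lipschitz and scrambling conditions of [3] are not needed.
- We bound the objective error by a factor that tends to the optimal value $\ell/2$ for small steps, in place of $O(\kappa^2\ell)$. This requires only a Polyak–Łojasiewicz inequality for the sum.
- We construct smooth tasks that approach the distance factor and show that it is infinite from an explicit step size onward. Above this step size, DGD can fail even when all tasks have the same unique global optimum.

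Section II reviews DGD and the existing guarantee. Section III states the results. Section IV proves the upper bounds, Section V constructs the worst-case problems, and Section VI concludes. Table II lists the notation.

TABLE II: Notation

| Symbol | Meaning |
|---|---|
| $\Vert\cdot\Vert$ | Euclidean norm, or the induced matrix norm |
| $J$ | The $n\times n$ matrix with all entries $1/n$ |
| $F$ | The average task $\frac1n\sum_i f_i$ |
| $\theta_i^*$, $\bar\theta^*$ | A global minimizer of $f_i$, and the mean of these points |
| $D$ | The spread $\sum_i\Vert\theta_i^*-\bar\theta^*\Vert^2$ |
| $\Vert\widehat\Theta_t\Vert^2$ | The distance error $\sum_i\Vert\theta_{t,i}-\theta_i^*\Vert^2$ |
| $\mathcal G_t$ | The objective error $\sum_i(f_i(\theta_{t,i})-f_i(\theta_i^*))$ |

## II. PRELIMINARIES

This section recalls the algorithm, the theorem to be improved, and the standard inequalities used later.

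### A. Diffusion gradient descent

Given $f_1,\dots,f_n:\mathbb R^d\to\mathbb R$, the aim is to minimize each function separately. With step size $\eta$ and mixing matrices $\mathcal A_t=\{a_{t,ij}\}$, DGD is the recursion

$$\theta_{t+1,i}=\sum_{j=1}^n a_{t,ij}\big(\theta_{t,j}-\eta\nabla f_j(\theta_{t,j})\big).\tag{1}$$

As in [3], all tasks start from a common point $\theta_0$.

Theorem 1 of [3] assumes $\ell$-Lipschitz gradients, Lipschitz Hessians and $\sum_i\nabla^2f_i\succeq\xi I$. The matrix $\mathcal A$ is fixed, scrambling and doubly stochastic, and $\mathcal A^T\mathcal A$ is irreducible. With $D_1=\sum_i\|\theta_i^*-\theta_1^*\|^2$, the conclusion for small enough $\eta$ is

$$\frac{\mathcal G_t}{\ell}\le\|\widehat\Theta_t\|^2\le2\Big(\frac{50^2n^2\ell^2}{\xi^2}+1\Big)D_1+2\Big(1-\frac{\eta\xi}{16n}\Big)^t n\|\theta_0-\theta_1^*\|^2.\tag{2}$$

### B. Inequalities for smooth functions

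If $\nabla f$ is $1$-Lipschitz and $v=y-x$, then

$$f(y)\le f(x)+\nabla f(x)^Tv+\tfrac12\|v\|^2,\qquad \|\nabla f(x)\|^2\le2\big(f(x)-\inf f\big),\tag{3}$$

$$f(y)\ge f(x)+\nabla f(x)^Tv-\tfrac12\|v\|^2+\tfrac14\|\nabla f(y)-\nabla f(x)+v\|^2.\tag{4}$$

The second inequality in (3) follows from the first with $v=-\nabla f(x)$. Inequality (4) is [13, Theorem 2.1.5] applied to the convex function $f+\frac12\|\cdot\|^2$, whose gradient is $2$-Lipschitz. It is the interpolation inequality of [14]. Combining such inequalities with well-chosen multipliers is the idea behind performance estimation, which was applied numerically to decentralized methods in [15].

## III. SHARP CONVERGENCE OF DGD AND ITS APPLICATION TO CROSSOVER

We first state the upper bounds, then the matching lower bounds, and finally a consequence for the crossover matrices of [3].

### A. Convergence of DGD

**Definition 1.** *A differentiable function $F$ with $F^*=\inf F>-\infty$ is **$\mu$-PL** (Polyak–Łojasiewicz) if $\|\nabla F\|^2\ge2\mu(F-F^*)$ everywhere.*

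Every differentiable $\mu$-strongly convex function is $\mu$-PL.

**Assumption 1.** *Each $f_i$ has an $\ell$-Lipschitz gradient and a global minimizer $\theta_i^*$.*

**Assumption 2.** *$F$ is $\mu$-strongly convex, and $\kappa=\ell/\mu\ge3$.*

**Assumption 3.** *Each $\mathcal A_t$ is doubly stochastic and satisfies $\|\mathcal A_t-J\|\le\lambda$, where $0<\lambda<1$.*

**Remark 1.** *These assumptions follow from those of [3]. One may take $\mu=\min\{\xi/n,\ell/3\}$, so $\kappa\ge3$ excludes no problem. If $\mathcal A^T\mathcal A$ is irreducible, its eigenvalue $1$ is simple by the Perron–Frobenius theorem, and hence $\|\mathcal A-J\|<1$. If a task has several minimizers, any one may be chosen.*

Define

$$s=1+\frac{1-\lambda}{\lambda\eta\ell},\qquad\gamma=\frac{\sqrt{\kappa+1}}{s},\qquad\delta=\frac{\gamma}{\sqrt{\kappa-1}},\qquad\eta_c=\frac{1-\lambda}{\lambda\ell(\sqrt{\kappa+1}-1)}.\tag{5}$$

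Then $\eta<\eta_c$ is equivalent to $\gamma<1$. In that case, let

$$C(\kappa,s)=\max\Big\{R^2+(1+U)^2:\ \frac{R^2}{\kappa-1}-2\sqrt{\frac{\kappa+1}{\kappa-1}}\,RU+s^2U^2=1\Big\}.\tag{6}$$

This is a maximum over an ellipse in the $(R,U)$ plane. Lemma 4 below shows that

$$\frac{\kappa-\gamma^2}{1-\gamma^2}\le C(\kappa,s)\le\frac{\kappa+(\kappa+1)^{-1}}{1-\gamma^2}.\tag{7}$$

**Theorem 1.** *Let Assumptions 1–3 hold, let $0<\eta\le1/\ell$ and $\eta<\eta_c$, and put $r_0=n\|\theta_0-\bar\theta^*\|^2$.*

*(a) For every $t\ge0$,*

$$\|\widehat\Theta_t\|^2\le\Big(\frac{\kappa}{1-\gamma^2}+2\gamma\Big)D+\big(1-\eta\mu(1-\gamma^2)\big)^t r_0.$$

*(b) For every $T\ge1$,*

$$\frac1T\sum_{t=0}^{T-1}\|\widehat\Theta_t\|^2\le C(\kappa,s)\Big(D+\frac{r_0}{\eta\ell T}\Big).$$

*(c) If $\mathcal A_t=\mathcal A$ is fixed, symmetric and positive semidefinite, then $\limsup_t\|\widehat\Theta_t\|^2\le C(\kappa,s)D$.*

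For the objective error we use the heterogeneity measure $\Delta=nF^*-\sum_if_i(\theta_i^*)$, familiar from federated learning [16]. Evaluating $F$ at $\bar\theta^*$ shows that $0\le\Delta\le\ell D/2$.

**Theorem 2.** *Let Assumptions 1 and 3 hold, and let $F$ be $\mu$-PL with $\kappa=\ell/\mu\ge3$. If $0<\eta\le1/\ell$ and $\eta<\eta_c$, then for every $t\ge0$,*

$$\mathcal G_t\le\frac{(1+\delta)^3}{1-\gamma^2}\,\Delta+9\Big(1-\frac{\eta\ell(1-\gamma^2)}{\kappa+1}\Big)^t n\big(F(\theta_0)-F^*\big).$$

Both theorems are proved in Section IV.

**Remark 2.** *(Convergence) Under the hypotheses of [3], take $\mu$ as in Remark 1, so that $\mu\ge\xi/(3n)$. Choose $\eta\le1/\ell$ with $\gamma^2\le1/2$. Since $D\le D_1$ and $r_0\le2n\|\theta_0-\theta_1^*\|^2+2(D_1-D)$, Theorem 1(a) gives*

$$\|\widehat\Theta_t\|^2\le\Big(\frac{6n\ell}{\xi}+2\Big)D_1+2\Big(1-\frac{\eta\xi}{6n}\Big)^tn\|\theta_0-\theta_1^*\|^2.$$

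*This improves both terms of (2). Theorem 2 further gives $\limsup_t\mathcal G_t\le4\ell D$, whatever the condition number.*

### B. Sharpness

**Definition 2.** *Given $\ell,\mu,\lambda,\eta$, a **regular instance** consists of finitely many tasks on $\mathbb R$ and a common initial point, such that:*

1. *Assumptions 1 and 2 hold;*
2. *each task is $C^\infty$, with a Lipschitz second derivative and a unique global minimizer;*
3. *DGD, run with the fixed matrix $\mathcal A_\lambda=\lambda I+(1-\lambda)J$, converges.*

The matrix $\mathcal A_\lambda$ is symmetric, positive definite and entrywise positive. Regular instances therefore satisfy Assumptions 1–3 of [3] as well as ours.

**Theorem 3.** *Let $\kappa\ge3$, $0<\lambda<1$ and $0<\eta\le1/\ell$. Take suprema over all regular instances with $D>0$.*

*(a) If $\eta<\eta_c$, then*

$$\sup\frac{\lim_t\|\widehat\Theta_t\|^2}{D}=C(\kappa,s),\qquad \sup\frac{\lim_t\mathcal G_t}{\ell D/2}\ge\frac{(1-\delta)^4}{1-\gamma^2}.$$

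*(b) If $\eta\ge\eta_c$, the first supremum is infinite.*

*(c) If $\eta>\eta_c$, some regular instance has $D=0$, $\lim_t\|\widehat\Theta_t\|>0$ and $\lim_t\mathcal G_t>0$. If $s<\sqrt{\kappa-1}$, two tasks suffice.*

The proof is given in Section V.

**Remark 3.** *(Optimality) The constant multiplying $D$ in Theorem 1(b) and (c) cannot be lowered. By (7), the constant in part (a) exceeds it by a factor of at most $(\kappa+1)/(\kappa-1)$, and both tend to $\kappa$ as $\eta\to0$. The bounds for the objective error match as $\delta\to0$, that is, for small steps or large $\kappa$.*

**Remark 4.** *(Critical step size) If $\lambda\ge1/\sqrt{\kappa+1}$, then $\eta_c\le1/\ell$. In this case $\eta_c$ is the largest $\eta^*$ such that a bound of the form (2) holds on the whole class for each $\eta<\eta^*$. For smaller $\lambda$, every step up to $1/\ell$ is admissible.*

### C. Crossover matrices

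The crossover operator in the experiments of [3] uses the $2\times2$ matrix $\chi I+(1-\chi)J$, with $\chi\in(0,0.6)$ redrawn in each generation. Every such sequence satisfies Assumption 3 with $\lambda=0.6$. For two tasks satisfying Assumptions 1 and 2, Theorem 1(a), (b) and Theorem 2 therefore hold for recursion (1) along every realization, whenever

$$\eta<\frac{2}{3\ell(\sqrt{\kappa+1}-1)}.$$

This statement concerns exact gradients. It does not cover the gradient estimation and selection steps of the full evolutionary algorithm.

## IV. PROOFS OF THE UPPER BOUNDS

### A. Overall framework

Replace $f_i$ by $(f_i-f_i(\theta_i^*))/\ell$ and $\eta$ by $\eta\ell$, and translate the origin. We may then assume

$$\ell=1,\qquad\mu=1/\kappa,\qquad\eta\le1,\qquad\min f_i=0,\qquad\bar\theta^*=0.$$

With $V=D/n$, inequality (3) at the points $\theta_i^*$ gives

$$2F(w)\le\|w\|^2+V\qquad\text{for all }w.\tag{8}$$

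We abbreviate $k=\kappa-1\ge2$, $h=\sqrt{\kappa+1}\ge2$ and $b=h/\sqrt k$. For $n$-tuples of vectors, let $\langle x,y\rangle_n=\frac1n\sum_ix_i^Ty_i$, with norm $\|\cdot\|_n$.

At a fixed time write $x_i=\theta_{t,i}$ and $g_i=\nabla f_i(x_i)$, with means $z$ and $\bar g$. Put

$$u_i=x_i-z,\qquad g_i'=g_i-\bar g,\qquad U=\|u\|_n,\qquad P=\|u-g'\|_n.$$

A subscript $+$ denotes the next time. Double stochasticity gives $z_+=z-\eta\bar g$ and $u_+=(\mathcal A_t-J)(u-\eta g')$. Initially $U=0$.

### B. One-step estimates

**Lemma 1.** *We have $\lambda\eta s\le1$, $s\le s/\lambda\le s^2$, and*

$$\frac s\lambda(U_+^2-U^2)\le\eta(P^2-s^2U^2).$$

*Proof.* By (5), $\lambda(1-\eta)+\lambda\eta s=1$. Hence $\lambda\eta s\le1$ and $1/\lambda=1-\eta+\eta s\le s$. Since $u-\eta g'=(1-\eta)u+\eta(u-g')$,

$$U_+\le\lambda(1-\eta)U+\lambda\eta s\,(P/s).$$

The right side is a convex combination, so $U_+^2\le U^2+\lambda\eta s(P^2/s^2-U^2)$. ∎

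The next lemma compares the gradients at the $n$ different iterates with $F$ at a single point. Being free to choose this point away from the mean is what yields exact constants.

**Lemma 2.** *Let $q\ge1$, $M=(q+1/q)/2$ and $y\in\mathbb R^d$. Put $e=y-z$ and $\bar\omega=\nabla F(y)-\bar g$. Under Assumption 1,*

$$P^2-(M+1)U^2\le2F(y)-\|\bar g\|^2-2\bar g^Te-\frac q2\big(\|\bar\omega\|^2-\|e\|^2\big)-\bar\omega^Te.\tag{9}$$

*Proof.* Let $v_i=y-x_i$ and $\omega_i=\nabla f_i(y)-g_i$. By (4) and $2f_i(x_i)\ge\|g_i\|^2$,

$$2f_i(y)\ge\|g_i\|^2+2g_i^Tv_i+\tfrac12\big(\|\omega_i\|^2-\|v_i\|^2\big)+\omega_i^Tv_i.$$

Because $\|\omega_i\|\le\|v_i\|$, the coefficient $\frac12$ may be replaced by $\frac q2$. Write $v_i=e-u_i$ and $\omega_i=\bar\omega+\omega_i'$, and average over $i$. The means contribute

$$\|\bar g\|^2+2\bar g^Te+\tfrac q2(\|\bar\omega\|^2-\|e\|^2)+\bar\omega^Te.$$

The centered parts contribute

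$$\|g'\|_n^2-2\langle g',u\rangle_n-\tfrac q2U^2+\tfrac q2\|\omega'\|_n^2-\langle\omega',u\rangle_n.$$

Here the first two terms sum to $P^2-U^2$, and the last two sum to at least $-U^2/(2q)$. This proves (9). ∎

**Lemma 3.** *Let Assumptions 1–3 hold and let $N>h^2$. Define $\nu\in(0,1)$ and $L$ by*

$$\frac{\nu}{1-\nu}=\frac{1-h^2/N}{k},\qquad L=\frac s\lambda U^2+\frac{\|z\|^2}{1-\nu}.$$

*Then*

$$L_+-L\le\eta\Big[V-(s^2-N)U^2-\frac{\nu}{1-\nu}\|z\|^2\Big].\tag{10}$$

*Proof.* Choose $q\ge1$ so that $M=N-1$. The definition of $\nu$ is equivalent to $\nu=(\mu M-1)/(M-\mu)$. For any $r$, strong convexity gives

$$2F(y)\le2F(z+r)-2(\bar\omega+\bar g)^T(r-e)-\mu\|r-e\|^2.$$

The right side of (9) is therefore at most $2F(z+r)-2\bar g^Tr-S$, where

$$S=\tfrac q2\|\bar\omega\|^2+\bar\omega^T(2r-e)-\tfrac q2\|e\|^2+\mu\|r-e\|^2.$$

The first two terms of $S$ sum to at least $-\|2r-e\|^2/(2q)$. Choose $y$ so that $e=\tau r$, with $\tau=(1/q-\mu)/(M-\mu)$. Then

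$$S\ge\Big[\mu-\frac2q+2\tau\Big(\frac1q-\mu\Big)-\tau^2(M-\mu)\Big]\|r\|^2=\Big[\mu-\frac{1-\mu^2}{M-\mu}\Big]\|r\|^2=\nu\|r\|^2.$$

Using (8) and then taking $r=-(z-\bar g)/(1-\nu)$, we obtain

$$P^2-NU^2\le V+\|z\|^2+2(z-\bar g)^Tr+(1-\nu)\|r\|^2=V+\|z\|^2-\frac{\|z-\bar g\|^2}{1-\nu}.$$

Since $z_+=(1-\eta)z+\eta(z-\bar g)$, we also have

$$\|z_+\|^2-\|z\|^2\le\eta\big(\|z-\bar g\|^2-\|z\|^2\big).$$

The last two displays and Lemma 1 give (10). ∎

### C. The constant $C(\kappa,s)$

**Lemma 4.** *On the set $\{\kappa\ge3,\ s>\sqrt{\kappa+1}\}$, the function $C$ is continuous and satisfies (7). Problem (6) has a maximizer with $R_*,U_*>0$. With $\Lambda=R_*^2+U_*+U_*^2$, it satisfies*

$$R_*=\Lambda\Big(\frac{R_*}{k}-bU_*\Big),\qquad1+U_*=\Lambda(s^2U_*-bR_*),\tag{11}$$

$$bR_*\ge sU_*+1.\tag{12}$$

*Proof.* Let $\sigma=\sqrt{s^2-h^2}$, $X=R/\sqrt k-hU$ and $Y=\sigma U$. Then

$$C(\kappa,s)=\max_{X^2+Y^2=1}\ k(X+hY/\sigma)^2+(1+Y/\sigma)^2.$$

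This shows continuity, and it shows that we may restrict to $X,Y\ge0$. There the maximum of $(X+hY/\sigma)^2$ is $s^2/\sigma^2=1/(1-\gamma^2)$. By the Cauchy–Schwarz inequality,

$$1\le(1+Y/\sigma)^2\le(\sigma+1)^2/\sigma^2\le(1+h^{-2})s^2/\sigma^2.$$

This proves (7).

Fix a maximizer with $X,Y\ge0$, so that $R_*>0$ and $U_*\ge0$. Equations (11) are its Lagrange conditions. Multiplying them by $R_*$ and $U_*$ and adding identifies the multiplier as $\Lambda$. The second equation then forces $U_*>0$.

It remains to prove (12). With $Q=hX$, it reads $Q+(h^2-s)U_*\ge1$. The first equation of (11) gives $X=\sqrt kR_*/\Lambda$, and the second gives

$$\sigma^2U_*-Q=\frac{1+U_*}{\Lambda}=\frac{X+XU_*}{k(X+hU_*)}\le\frac1k\le\frac12.$$

Thus $\sigma^2U_*\le Q+\frac12$, while $\sigma^2U_*^2=1-X^2\ge1-Q^2/4$. For $Q<2$ it follows that

$$\sigma^2\le\frac{(Q+1/2)^2}{1-Q^2/4},\qquad U_*\ge\frac{1-Q^2/4}{Q+1/2}.$$

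There are three cases.

1. If $Q<1$, then $\sigma^2<3$. Hence $s^2<h^2+3\le(h^2-1)^2$ and $h^2-s\ge1$. Also $U_*\ge1-Q$, because $(1-Q)(Q+\frac12)\le\frac9{16}<\frac34$. So (12) holds.
2. If $1\le Q<\frac32$, then $\sigma^2<64/7<h^4-h^2$. Hence $s<h^2$, and (12) holds.
3. If $Q\ge\frac32$, only $s>h^2$ needs attention. Then $s-h^2\le\sigma^2/s\le\sigma^2/4$, so $(s-h^2)U_*\le(Q+\frac12)/4\le Q-1$. ∎

### D. Proof of Theorem 1

For every $\alpha>0$,

$$\frac1n\|\widehat\Theta_t\|^2=\|z\|^2+\|u-\theta^*\|_n^2\le\|z\|^2+\Big(1+\frac1\alpha\Big)U^2+(1+\alpha)V,\tag{13}$$

where $\theta^*=(\theta_1^*,\dots,\theta_n^*)$.

*(a)* Take $\nu=(1-\gamma^2)/\kappa$ and $N=s^2(1-\nu)$. Since $1-\nu-\gamma^2=k\nu$, this pair satisfies the conditions of Lemma 3. As $s/\lambda\le s^2$, inequality (10) gives $L_+\le(1-\eta\nu)L+\eta V$. Hence

$$(1-\nu)L_t\le\Big(\frac1\nu-1\Big)V+(1-\eta\nu)^t\|\theta_0\|^2.$$

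From $\kappa\ge3$ and $s\ge2/\gamma$ we get

$$(1-\nu)\frac s\lambda\ge\frac{2(2+\gamma^2)}{3\gamma}\ge1+\frac1{2\gamma},$$

where the last step is $4\gamma^2-6\gamma+5\ge0$. With $\alpha=2\gamma$, the right side of (13) is therefore at most $(1-\nu)L_t+(1+2\gamma)V$. This proves (a).

*(b)* Take $N=bR_*/U_*$. By (11),

$$\frac{1-h^2/N}{k}=\frac1\Lambda,\qquad s^2-N=\frac{1+1/U_*}{\Lambda}.$$

In particular $N>h^2$. Combine (10) with (13) for $\alpha=U_*$. Since $\Lambda+1+U_*=C(\kappa,s)$,

$$\frac1n\|\widehat\Theta_t\|^2\le C(\kappa,s)V+\frac\Lambda\eta(L_t-L_{t+1}).\tag{14}$$

Now sum over $t<T$, using $L_T\ge0$ and $\Lambda L_0=(1+\Lambda)\|\theta_0\|^2\le C(\kappa,s)\|\theta_0\|^2$.

*(c)* We use the penalty interpretation of decentralized methods [5], [6]. Let $A=\mathcal A\otimes I_d$, with pseudoinverse $A^\dagger$. For $t\ge1$ the stacked iterate $x$ lies in the range of $A$, on which $A^\dagger\succeq I$. On this range,

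$$\Omega(x)=\sum_if_i(x_i)+\frac1{2\eta}x^T(A^\dagger-I)x\ge0.$$

Put $p=x_+-x$. From $x_+=A(x-\eta g)$ we obtain $\eta g^Tp=-p^T(A^\dagger-I)x-p^TA^\dagger p$. Thus (3) gives

$$\Omega(x_+)-\Omega(x)\le\tfrac12\|p\|^2-\frac1{2\eta}p^T(A^\dagger+I)p\le-\tfrac12\|p\|^2.$$

The increments therefore tend to zero. The iterates are bounded by (a), so $L_t-L_{t+1}\to0$. Now (14) proves (c). ∎

### E. Proof of Theorem 2

Lemmas 1 and 2 do not use convexity. Take $M=\kappa/\gamma^2$ in Lemma 2, so that $q\ge M>3$. Set

$$m=\frac{q-1/q}{2}=\sqrt{M^2-1},\qquad\nu=\frac{1-\gamma^2}{\kappa+1},\qquad\beta=1-\eta\nu.$$

*Step 1: the mean iterate.* Define the Moreau-type upper envelope

$$H(z)=\max_y\big\{F(y)-\tfrac q2\|y-z\|^2\big\}\ge F(z).$$

The maximized function is strongly concave. Let $y$ be its maximizer, so that $G:=\nabla F(y)=q(y-z)$. Applying (3) at $y$ gives, for every $v$,

$$H(z+v)\le H(z)+G^Tv+\max_p\big\{\tfrac12\|p\|^2-\tfrac q2\|p-v\|^2\big\}=H(z)+G^Tv+\frac{q\|v\|^2}{2(q-1)}.$$

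Let $B=2(H(z)-F^*)\ge0$ and take $v=-\eta\bar g$. Since $mq/(q-1)=(q+1)/2$ and $\eta\le1$,

$$m(B_+-B)\le\eta\big[-2mG^T\bar g+(1+\tfrac q2)\|\bar g\|^2\big].$$

With $e=G/q$, inequality (9) becomes

$$P^2-(M+1)U^2\le2F(y)-M\|G\|^2+2mG^T\bar g-(1+\tfrac q2)\|\bar g\|^2.$$

By Lemma 1, the function $\Psi=mB+(s/\lambda)U^2$ therefore satisfies

$$\Psi_+-\Psi\le\eta\big[2F(y)-M\|G\|^2-(s^2-M-1)U^2\big].$$

Here $s^2-M-1=\gamma^{-2}-1=\nu s^2$. The PL inequality and $F(y)\ge H(z)$ give $2F(y)-M\|G\|^2\le2F^*-\nu s^2B$. As $m\le s^2$ and $s/\lambda\le s^2$, we conclude that $\Psi_+\le\beta\Psi+2\eta F^*$. Hence

$$B_t\le\frac{2F^*}{m\nu}+\beta^tB_0.$$

Now $m\ge\sqrt{\kappa^2-1}/\gamma^2$, so $1/(m\nu)\le b\gamma^2/(1-\gamma^2)$. Using $b\le1+1/k$, we obtain

$$2F(z_t)\le2F^*+B_t\le Z+\beta^tB_0,\qquad Z:=\frac{2F^*(1+\delta^2)}{1-\gamma^2}.\tag{15}$$

By (3), $H(z)\le F(z)+(F(z)-F^*)/(q-1)$. Thus $B_0\le3(F(\theta_0)-F^*)$.

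*Step 2: the disagreement.* Lemma 2 with $q=1$ and $y=z$ gives $P^2\le2F(z)+2U^2$. Put $K=(s^2-2)U^2$ and $\tau=\eta\lambda(s^2-2)/s$. Lemma 1 yields

$$K_+\le(1-\tau)K+2\tau F(z),\qquad1\ge\tau\ge\eta(1-2/s^2)\ge\eta/2\ge2\eta\nu.$$

Induction with (15) gives $K_t\le Z+2\beta^tB_0$. Since $s^2-2\ge\delta^{-2}$, we have $U_t^2\le\delta^2(Z+2\beta^tB_0)$.

*Step 3: the individual tasks.* By (3), $\sqrt{2f_i(x_i)}\le\sqrt{2f_i(z)}+\|u_i\|$. Minkowski's inequality gives

$$\frac2n\mathcal G_t\le\big(\sqrt{2F(z_t)}+U_t\big)^2\le(1+\delta)^2(Z+2\beta^tB_0).$$

The theorem follows from $nF^*=\Delta$, $1+\delta^2\le1+\delta$ and $(1+\delta)^2<3$. ∎

## V. WORST-CASE PROBLEMS

We keep the normalization $\ell=1$. The problems contain two kinds of tasks: a convex function with a flat bottom, and a function with two wells. A small tilt places all global optima on the left, while DGD remains on the right.

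### A. Construction

**Lemma 5.** *Let $\kappa\ge3$, $0<\eta\le1$ and $1\le\zeta\le b$. Suppose that $s'>s$, $R,U>0$ and $v\ge0$ satisfy*

$$\frac{R^2}k-2\zeta RU+s'^2U^2=v^2,\qquad s'^2\ge k\zeta^2,\qquad R\ge k\zeta U,\qquad\zeta R\ge s'U+v.\tag{16}$$

*If $n\zeta^2/(1+\zeta^2)$ is an integer, there is a regular instance with $n$ tasks for which*

$$D=nv^2,\qquad\lim_t\|\widehat\Theta_t\|^2\ge n\big(R^2+(v+U)^2\big),\qquad\lim_t\mathcal G_t\ge\tfrac n2(s-1)^2U^2.$$

*Proof. Step 1: the average task.* Put $W=s'U$, $w_1=\zeta U-R/k$ and $w_2=R+\zeta U$. By (16),

$$w_1\le0,\qquad v^2-kw_1^2=(s'^2-k\zeta^2)U^2\ge0.\tag{17}$$

Let $F$ be the $C^1$ function that equals $(x^2+v^2)/2$ for $x\le w_1$, with $F''=\mu$ on $(w_1,w_2)$ and $F''=1$ on $(w_2,\infty)$. On $[w_1,w_2]$,

$$2F=v^2-kw_1^2+\kappa(F')^2\ge0.$$

In particular, $F'(w_2)=\zeta U$ and $2F(w_2)=W^2+\zeta^2U^2$. Hence $F(x)=((x-R)^2+W^2)/2$ for $x\ge w_2$.

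*Step 2: the two kinds of tasks.* By (16), the interval $\mathcal I=[v/\zeta,\,R-W/\zeta]$ is nonempty, and it lies in $[w_1,w_2]$. Define

$$\phi(x)=\tfrac12\operatorname{dist}(x,\mathcal I)^2,\qquad\psi=(1+\zeta^2)F-\zeta^2\phi.$$

Expanding the squares gives

$$\psi(x)=\tfrac12(x+\zeta v)^2\quad(x\le w_1),\qquad\psi(x)=\tfrac12(x-R-\zeta W)^2\quad(x\ge w_2).$$

Inside $\mathcal I$ we have $0<\psi''=(1+\zeta^2)\mu\le2/k\le1$. On $(w_1,w_2)\setminus\mathcal I$ we have $\psi''=(1+\zeta^2)\mu-\zeta^2\in[-1,0)$, because $1\le\zeta\le b$. So $\phi'$ and $\psi'$ are $1$-Lipschitz.

The function $\psi$ is nonnegative on $\mathcal I$ and on the two outer half-lines. It is concave on the two remaining intervals, so $\psi\ge0$ everywhere.

For $n\zeta^2/(1+\zeta^2)$ indices, set $f_i=\phi$ and $\pi_i=-1/\zeta$. For the others, set $f_i=\psi$ and $\pi_i=\zeta$. Then

$$\frac1n\sum_if_i=F,\qquad\sum_i\pi_i=0,\qquad\sum_i\pi_i^2=n.$$

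Put $\tilde U=W/s$, so that $U<\tilde U<W$, and define

$$a_i=-v\pi_i,\qquad c_i=R+W\pi_i,\qquad x_i=R+\tilde U\pi_i.$$

By (17), $-\zeta v\le w_1$. Thus $f_i(x)=\frac12(x-a_i)^2$ for $x\le a_i$. Moreover, $f_i(x)=\frac12(x-c_i)^2$ on an open right half-line containing $x_i$.

*Step 3: smoothing and tilting.* Let $\rho$ be a smooth, even probability density supported in $[-\varepsilon/4,\varepsilon/4]$. Its second moment satisfies $m_2\le\varepsilon^2/16$. The tasks of the instance are

$$\tilde f_i(x)=(f_i*\rho)(x)+\varepsilon x.$$

They satisfy $|\tilde f_i''|\le1$ and $\frac1n\sum_i\tilde f_i''\ge\mu$, and $\tilde f_i'''=f_i''*\rho'$ is bounded.

For $x\le a_i-\varepsilon/4$ we have $\tilde f_i(x)=\frac12(x-a_i)^2+\frac12m_2+\varepsilon x$. This is minimized at $a_i-\varepsilon$, with value at most $\varepsilon a_i-15\varepsilon^2/32$. For larger $x$ we have $\tilde f_i(x)\ge\varepsilon a_i-\varepsilon^2/4$. Therefore $\theta_i^*=a_i-\varepsilon$ is the unique global minimizer, and $D=nv^2$.

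*Step 4: the dynamics.* Let $\hat x_i=x_i-\varepsilon$. For small $\varepsilon$,

$$\tilde f_i(x)=\tfrac12(x-c_i)^2+\tfrac12m_2+\varepsilon x\qquad(x\ge\hat x_i).$$

Thus $\tilde f_i'(\hat x_i)=-(s-1)\tilde U\pi_i$. Since $\lambda(1+\eta(s-1))=1$, the vector $\hat x$ is a fixed point of (1) with matrix $\mathcal A_\lambda$.

Each map $x\mapsto x-\eta\tilde f_i'(x)$ is nondecreasing, and $\mathcal A_\lambda$ has positive entries. Starting from $\theta_0\ge\max_i\hat x_i$, the iterates therefore stay at or above $\hat x$ in every coordinate. In that region their difference from $\hat x$ is multiplied by $(1-\eta)\mathcal A_\lambda$ at each step. So they converge to $\hat x$, and

$$\lim_t\|\widehat\Theta_t\|^2=n\big(R^2+(v+\tilde U)^2\big),\qquad\lim_t\mathcal G_t=\tfrac n2(s-1)^2\tilde U^2+n\varepsilon R.$$

Since $\tilde U>U$, the lemma follows. ∎

### B. Proof of Theorem 3

We apply Lemma 5 with a rational $\kappa'\in[3,\kappa]$ in place of $\kappa$, and write $k',b'$ for the corresponding constants. An instance for $\kappa'$ is also an instance for $\kappa$. Since $b'^2$ is rational, a suitable $n$ exists for $\zeta=b'$.

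*Distance error in (a) and (b).* Let $s'>\max\{s,\sqrt{\kappa+1}\}$, $\zeta=b'$ and $v=1$. Take for $(R,U)$ the maximizer given by Lemma 4 for $(\kappa',s')$. Conditions (16) follow from (6), (11) and (12). The first supremum is therefore at least $C(\kappa',s')$.

If $\gamma<1$, let $\kappa'\to\kappa$ and $s'\downarrow s$. Continuity gives the lower bound $C(\kappa,s)$, and Theorem 1(c) gives equality. If $\gamma\ge1$, let $\kappa'\to\kappa$ and $s'\downarrow\sqrt{\kappa+1}$. Then $C(\kappa',s')\to\infty$ by (7).

*Objective error in (a).* Suppose first that $s<(\kappa+2)/2$. Take $\kappa'$ close to $\kappa$ and $s<s'\le(\kappa'+2)/2$, and set

$$\zeta=b',\qquad v=1,\qquad U=(s'^2-\kappa'-1)^{-1/2},\qquad R=k'b'U.$$

The first three conditions of (16) are immediate. The fourth reads $\kappa'+1-s'\ge\sqrt{s'^2-\kappa'-1}$, which follows from $2s'\le\kappa'+2$. Letting $\kappa'\to\kappa$ and $s'\downarrow s$ shows that the second supremum is at least

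$$\frac{(s-1)^2}{s^2-\kappa-1}=\frac{(1-1/s)^2}{1-\gamma^2}.$$

If $s\ge(\kappa+2)/2$, use the two tasks $\frac12(x\mp1)^2$. DGD converges to $\pm1/s$, which gives the ratio $(1-1/s)^2$. In this case $1-\gamma^2\ge(1-1/s)^2$, so the ratio is at least $(1-1/s)^4/(1-\gamma^2)$. Since $1/s\le\delta<1$, both cases give the stated bound.

*Part (c).* Choose $\kappa'$ with $s<s':=\sqrt{\kappa'+1}$, and take $\zeta=b'$, $v=0$, $U=1$ and $R=k'b'$. Then (16) holds, and Lemma 5 gives the required instance. If $s<\sqrt{\kappa-1}$, apply the lemma with $\kappa$ itself and $n=2$, $\zeta=1$, $s'=\sqrt k$, $v=0$, $U=1$, $R=k$. ∎

## VI. CONCLUSIONS

For smooth tasks with global minimizers and a strongly convex sum, with $\kappa\ge3$ and $\eta\le1/\ell$, we have determined the worst-case long-run average error of DGD relative to the spread of the optima. It equals $C(\kappa,s)$, which is close to $\kappa/(1-\gamma^2)$, below the step size $\eta_c$, and it is infinite from $\eta_c$ onward. When $\gamma$ stays away from $1$, the objective error is at most a constant multiple of $\ell D$ in the limit, regardless of conditioning.

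Several questions remain. For general mixing matrices, the best constant for the last iterate is determined here only within a factor $(\kappa+1)/(\kappa-1)$. Exact constants for $\kappa<3$, for steps above $1/\ell$ and for a prescribed network are not addressed. An extension to estimated gradients and elitist selection would bring the theory closer to the evolutionary algorithm of [3].
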